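# Sample Complexity of Probabilistic Roadmaps among Convex Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample set for a probabilistic roadmap (PRM) in $[0,1]^d$ is complete at clearance $\delta$ if the roadmap solves every problem that has a $\delta$-clear path. Tsao, Solovey and Pavone showed that, for small $\delta$, this takes $(\Theta(\sqrt d)/\delta)^d$ samples, the size of a $\delta$-net. We determine how this number depends on the environment. For $m$ convex obstacles, an unrestricted connection radius and $\delta\le 1/(120d)$, the minimum is
$$2^{d-k}\tbinom dk\big(\Theta(\sqrt L)/\delta\big)^k,\qquad k=\min\{d,m-1\},\quad L=\min\{d,\ln(e+m/d)\}.$$
With polynomially many convex obstacles, every $\delta$-net is therefore superexponentially larger than necessary. When $d\to\infty$, $m/d\to\infty$ and $\delta\to0$, we find the exact exponential rate. It first reaches the rate for arbitrary obstacles at $m=2^{(1/2+o(1))d}$. For $m>d$, we extend the bounds to stretch $1+\epsilon\ge2$ and to obstacles of bounded concavity. We also show that, at small clearance, the threshold spacing for grids is $(1+o(1))\,\delta\sqrt{2/\ln m}$ when $m\to\infty$ and $\ln m=o(d)$.

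## I. Introduction

A probabilistic roadmap [2] joins sampled configurations by collision-free segments and searches the resulting graph. If the samples are fixed before the environment is known, one would like a single set that works for every problem of a given clearance. A failed search then certifies that no path of that clearance exists.

Tsao, Solovey and Pavone [1] initiated the study of the smallest such sets. They showed that a net at the scale of the clearance suffices, and that no sample set improves on it by more than a factor $C^d$. The size of such a net is roughly $d^{d/2}\delta^{-d}$.

Their lower bound encloses the start and the goal in the surface of a torus, which follows the clearance ball closely in almost every direction. Many environments cannot do this. For example, when convex robots translate among convex bodies, each possible collision contributes one convex obstacle to the joint configuration space. A convex obstacle can touch a free ball at only one point. This raises the question studied here: *how many obstacles does it take to make nets necessary, and how many samples are needed when there are fewer?*

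**Statement of Contributions:** For convex obstacles and small clearance, we give matching bounds for every $m$, up to the constant in the base of the exponential. There are three ranges.

- For $m\le d$, the exponent of $1/\delta$ is $m-1$. Samples near the $(m-1)$-dimensional faces of the cube suffice, provided that long edges are allowed.
- For $d<m\le 2^{d/2}$, the exponent is $d$, but the factor $\sqrt d$ in the base is replaced by $\sqrt{\ln(e+m/d)}$.
- From about $2^{d/2}$ obstacles onward, the exponential rate is that of the lower bound in [1]. The constant $1/2$ in the exponent is sharp.

For $m>d$ we also determine the cost of a stretch tolerance $\epsilon\ge1$ and of concavity in the obstacles. Finally, we find the threshold spacing for grids when $1\ll\ln m\ll d$.

Section II reviews earlier work and Section III fixes definitions. Section IV states the results, Section V outlines the arguments, and Section VI lists open problems. Full proofs are in Sections VII and VIII.

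## II. Related work

Asymptotic guarantees for PRM were proved for random samples in [3] and for low-dispersion samples in [4]. After [1], smaller complete sets were obtained from staggered grids by Dayan et al. [5], and from the lattice $A_d^*$ by Panasoff and Solovey [6]. Shaw et al. [7] treat random samples by bounding the probability that they form a net. All of these constructions cover the space by Euclidean balls, so they use at least $(c\sqrt d/\delta)^d$ points. Rogers' covering theorem [8] shows that this approach attains the lower bound of [1] up to a factor $(1+o(1))^d$, as $d\to\infty$ and $\delta\to0$. A better rate therefore requires an assumption on the environment.

Other analyses assume good visibility [9] or randomly perturbed obstacles [10]. They bound the failure probability in one environment. We know of no earlier bound in terms of the number of obstacles for a set that must work in all environments at once.

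The tools we use are classical. Convex free regions bounded by one separating hyperplane per obstacle are used in IRIS [11]. The volume of polytopes with few facets around a ball was estimated, directly or in dual form, by Bárány and Füredi, Carl and Pajor, Gluskin, and Ball and Pajor [12]–[15]. Lemma 4 and the random polytope in Lemma 2 are versions of those estimates, and the Gaussian argument follows Gluskin. Lemma 5 combines the periodic templates of [1] with random covering and hitting arguments [8], [16]. The upper bound for grids uses randomized rounding [17]. The ring around a point obstacle is taken from [1].

## III. Preliminaries

Throughout, $d\ge2$ and $\delta>0$. We write $|x|$ for the Euclidean norm and $B(x,t)$ for a closed ball. The unit ball of $\mathbb R^d$ has volume $\kappa_d$, where
$$(2/\sqrt d)^d\le\kappa_d\le(2\pi e/d)^{d/2},\qquad \kappa_d^{2/d}\sim 2\pi e/d .$$
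The letters $c,C$ denote positive absolute constants, which may change from line to line.

### A. Motion planning

An *$m$-obstacle problem* consists of a start $s$, a goal $g$, and a free space
$$\mathcal F=[0,1]^d\setminus(O_1\cup\dots\cup O_m).$$
Unless stated otherwise, the $O_i$ are nonempty closed convex subsets of $\mathbb R^d$. They may overlap, be unbounded, or miss the cube. We place no bound on their descriptive complexity.

A path is *$\delta$-clear* if $B(p,\delta)\subset\mathcal F$ for each of its points $p$. A problem is $\delta$-clear if such a path joins $s$ to $g$, and $\mathrm{OPT}_\delta$ is the infimum of the lengths of these paths.

A $\delta$-clear path lies in $Q=[\delta,1-\delta]^d$. By compactness, its distance from the obstacles is strictly greater than $\delta$. It can therefore be replaced by a polygonal $\delta$-clear path.

### B. Probabilistic roadmaps and completeness

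Given a finite set $\mathcal X\subset[0,1]^d$ and a radius $r$, the roadmap has vertex set $(\mathcal X\cup\{s,g\})\cap\mathcal F$. Two vertices are adjacent if the segment between them lies in $\mathcal F$ and has length at most $r$. We take $r=\infty$ unless a radius is given.

**Definition 1** (after [1]). A set $\mathcal X$ is *$(\delta,\epsilon)$-complete for $m$ obstacles* if, for every $\delta$-clear $m$-obstacle problem, the roadmap contains a path from $s$ to $g$ of length at most $(1+\epsilon)\mathrm{OPT}_\delta$. For $\epsilon=\infty$, any path qualifies. Let $N(d,\delta,m)$ be the least size of a set that is $(\delta,\infty)$-complete for $m$ obstacles.

Note that $N$ is nondecreasing in $m$. One of our theorems allows the following wider class of obstacles.

**Definition 2.** A closed set $O$ is *$\rho$-flat* if every closed ball of radius at most $\rho$ that misses $O$ lies in a closed ball of radius $\rho$ that misses $O$. By $\infty$-flat we mean convex.

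Closed convex sets are $\rho$-flat for every $\rho$. The complement of an open ball of radius greater than $\rho$ is also $\rho$-flat.

## IV. Sample Complexity among $m$ Obstacles

### A. Main Results

Set
$$k=\min\{d,m-1\},\qquad f=2^{d-k}\binom dk,\qquad L=\min\{d,\ln(e+m/d)\}.$$
Thus $f$ is the number of $k$-dimensional faces of the cube.

**Theorem 1 (Necessary Conditions).** *Let $\delta\le1/22$. If $m\le d$, assume also that $\delta\le1/(120d)$. Then*
$$N(d,\delta,m)\ge f\,\big(c\sqrt L/\delta\big)^k .$$

**Theorem 2 (Sufficient Conditions).** *For all $m\ge1$ and $\delta<1/2$,*
$$N(d,\delta,m)\le f\,\big(C\sqrt L/\delta\big)^k .$$

When the obstacles greatly outnumber the dimensions, the constant can be identified.

**Theorem 3 (Exact Rate).** *If $d\to\infty$, $m/d\to\infty$ and $\delta\to0$, at any relative speeds, then*
$$\big(N(d,\delta,m)\,\kappa_d\delta^d\big)^{2/d}=(1+o(1))\min\big\{1,\ (m/d)^{2/d}-1\big\}.$$

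The next result includes path length and concavity.

**Theorem 4 (Stretch and Concavity).** *Let $m>d$, $\delta\le1/22$, $1\le\epsilon\le\infty$ and $\delta\le\rho\le\infty$. Put*
$$W=\max\Big\{\sqrt L,\ \frac{\sqrt d}{\epsilon},\ \sqrt{\frac{d\delta}{\rho}}\Big\}.$$
*The least size of a set that is $(\delta,\epsilon)$-complete for $m$ $\rho$-flat obstacles lies between $(cW/\delta)^d$ and $(CW/\delta)^d$. The upper bound holds with connection radius $r=2\delta\sqrt d/W$.*

### B. Discussion

For a single convex obstacle and $\delta\le 1/(120d)$, Theorems 1 and 2 give exactly $2^d$ samples. Each further obstacle raises the exponent of $1/\delta$ by one, until $m=d+1$. After that, additional obstacles have a much weaker effect. In the limit of Theorem 3, if also $\ln m=o(d)$, then
$$N(d,\delta,m)=\left(\frac{1+o(1)}{\delta}\sqrt{\frac{\ln(m/d)}{\pi e}}\right)^{d}.\tag{1}$$

The lower bound of [1] is $(1-o(1))^d/(\kappa_d\delta^d)$ in this limit. By Theorem 3, convex obstacles force this rate if and only if $m\ge2^{(1/2-o(1))d}$.

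Theorem 4 identifies the sources of the factor $\sqrt d$. Within its range, $W$ has order $\sqrt d$ exactly when there are exponentially many obstacles, or the stretch is bounded, or the obstacles may be concave at the scale of the clearance. Once $\rho\ge d\delta$, concavity affects only the constant in the base.

A guarantee for one environment can be much cheaper than a guarantee for all of them.

**Corollary 1 (Random Samples).** *Let $m\ge d$, and fix an $m$-obstacle problem with a $\delta$-clear solution of length $\ell>0$. The roadmap on $n$ independent uniform points of $[0,1]^d$ fails to solve it with probability at most*
$$\lceil d\ell/\delta\rceil\exp\Big(-\tfrac14\,n\kappa_d\delta^d\,\big(1-(6m)^{-2/d}\big)^{-d/2}\Big).$$

For example, take $m=\lceil2^{d/2}\rceil$ and $\ell/\delta\le e^d$, with $d\to\infty$ and $\delta\to0$. Then $2^{-d/2+o(d)}N(d,\delta,m)$ random samples solve the given problem with probability tending to one.

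### C. Implications for Grid Sampling

For an integer $1/w\ge2$, let $\mathcal X_{\rm grid}(w)=\{w/2,3w/2,\dots,1-w/2\}^d$. The sufficient spacing obtained in [1] is $2\delta/\sqrt d$. Among convex obstacles, a spacing independent of $d$ suffices.

**Theorem 5 (Grid Threshold).** *Let $\delta\le1/22$.*

*(a) If $m\ge2$ and $w<\delta\sqrt{2/\ln m}$, then $\mathcal X_{\rm grid}(w)$ is $(\delta,\infty)$-complete for $m$ obstacles, with any radius $r>2w\sqrt d$.*

*(b) For each $\eta\in(0,1)$ there is an $m_0$ with the following property. If $m\ge m_0$, $d\ge7\eta^{-1}\ln m$ and $w\ge(1+\eta)\delta\sqrt{2/\ln m}$, then $\mathcal X_{\rm grid}(w)$ is not $(\delta,\infty)$-complete for $m$ obstacles with any radius.*

For $d=50$, $m=100$ and small $\delta$, part (a) gives an explicit set over 200 times smaller than the *lower* bound of [1] for arbitrary obstacles.

Grids are nevertheless not optimal. When $\ln d\ll\ln m\ll d$, the smallest complete grid exceeds (1) by a factor $(\sqrt{\pi e/2}+o(1))^d$. When $d<m=O(d)$, it exceeds the optimum by a factor $\Theta(\sqrt{\ln d})^d$.

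## V. Proof Sketches

### A. Lower bounds

We hide the start from the goal inside a small region that contains no usable sample. For $m\le d+1$, the region lies in a simplex, and the walls of the cube supply the facets that the obstacles cannot.

For large $m$, half of the obstacles form a polytope around the ring of [1]. The others remove the samples inside this polytope one at a time. A complete set must therefore put about $m$ samples in a typical translate of the polytope, or else a sample close to the ring. These two requirements have the same cost near $m=2^{d/2}$.

### B. Upper bounds

Separating a point of the path from each obstacle gives a free polytope. It is enough to have a sample in every such polytope, even if that sample is far from the path. A polytope with few facets is much larger than a ball it contains, so a sparse random template meets all of them. When $m\le d$, linear programming shows that each polytope extends to an $(m-1)$-dimensional face of $Q$, and only those faces need samples.

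## VI. Conclusion and future work

At small clearance, the number of convex obstacles determines both the exponent of $1/\delta$ and the dependence on the dimension. The gains over nets occur in high dimension or with few obstacles, and we have not optimized the constants.

Three questions remain. The exact rate is not determined when $m/d$ is bounded. Our templates are obtained probabilistically, and an explicit construction of size $(C/\delta)^d$ for $m=O(d)$ would improve on grids. Finally, the term $\sqrt d/\epsilon$ in Theorem 4 is forced by queries of length $O(\delta)$. Long queries may admit better stretch with the same samples.

## VII. Proofs

We use the following cap estimate [19]. If $u$ is uniform on the unit sphere of $\mathbb R^j$ and $\sqrt{2/j}\le\tau<1$, then
$$\Pr(u_1>\tau)\ge\frac{(1-\tau^2)^{j/2}}{6\tau\sqrt j}.\tag{2}$$

Let $S$ be the set of points within distance $1$ of the circle of radius $2$ about the origin in $\mathrm{span}(e_1,e_2)$. For $y\in[3\delta,1-3\delta]^d$, the *ring query at $y$* has the obstacle $\{y\}$ and the endpoints $y\pm2\delta e_1$. The direct edge is blocked. As long as all other obstacles miss $y+\delta S$, the problem is $\delta$-clear and $\mathrm{OPT}_\delta\le2\pi\delta$. Point obstacles are only a convenience, since sufficiently small balls work equally well.

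### A. Proof of Theorem 1

#### 1) Few obstacles

**Lemma 1.** *Under the assumptions of Theorem 1, $N(d,\delta,k+1)\ge f\,(120e\delta)^{-k}$.*

*Proof.* Let $\mathcal X$ be complete, and consider the face $x_{k+1}=\dots=x_d=0$ of the cube. Choose $y\in[\frac14,\frac12]^k\times\{0\}^{d-k}$ and use the coordinates $\xi=(x-y)/\delta$. Define
$$\psi(\xi)=\sum_{i\le k}\frac{\xi_i}{30k}+\sum_{i>k}\frac{\xi_i}{30d}+\frac{\min\{\xi_1,\xi_2\}}6 .$$
The obstacles are the half-spaces $\{\xi_i\le0\}$ for $i\le k$, and the set $\{\psi\ge1\}$. The last set is convex because $\psi$ is concave.

Let $o=(2,\dots,2)$, and take the two-segment path from $o+8e_1$ through $o$ to $o+8e_2$. A point within distance $1$ of this path has all coordinates in $[1,11]$, and at most one of them exceeds $3$. Such a point lies in the cube, since $11\delta\le\frac12$. It also satisfies
$$\psi\le\frac{3+3+8}{30}+\frac12<1.$$
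The path is therefore $\delta$-clear. The midpoint of its endpoints has $\xi_1=\xi_2=6$, so the direct edge is blocked. Hence $\mathcal X$ contains a free point, for every choice of $y$.

Every free point has $\xi\ge0$ and $\psi<1$. Thus $\sum_{i\le k}\xi_i\le30k$, and $\xi_i<30d$ for all $i$. A fixed sample is therefore free only for a set of $y$ of $k$-dimensional volume at most
$$(30k\delta)^k/k!\le(30e\delta)^k.$$
The possible $y$ have volume $4^{-k}$. So the union of these free spaces contains at least $(120e\delta)^{-k}$ samples. This also holds for $k=0$, where it asks for one sample.

If $k=d$, we are done. Otherwise $30d\delta\le\frac14$, and the union lies in $[\frac14,\frac34]^k\times[0,\frac14)^{d-k}$. The corresponding regions for the $f$ faces are pairwise disjoint, so the counts add. ∎

#### 2) Many obstacles

**Lemma 2.** *Let $d\ge3$, $\delta<1/6$ and $\lambda=\ln(m/d)\ge48$. Put $\mu=\lambda-2\ln\lambda$. Then*
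$$N(d,\delta,m)\,\kappa_d\delta^d\ge\frac{(1-6\delta)^d}{272d}\,\min\{1,\ e^{2\mu/d}-1\}^{d/2}.$$

*Proof.* We first construct a small polytope around the unit ball. Put $\tau=(1-e^{-2\mu/d})^{1/2}$ and $T=\tau\sqrt d$. The inequalities $x/(1+x)\le1-e^{-x}\le x$, with $d,\mu\ge3$, give $2\le T^2\le2\lambda$.

Let $P$ be the intersection of $[-1,1]^d$ with $\lceil m/4\rceil$ half-spaces $\{\langle u,x\rangle\le1\}$ whose unit normals are independent and uniform. Then $P$ contains $B(0,1)$ and has at most $m/2$ facets. By (2), a point of norm at least $1/\tau$ belongs to $P$ with probability at most
$$\exp\Big(-\frac{me^{-\mu}}{24T}\Big)=\exp\Big(-\frac{d\lambda^2}{24T}\Big)\le T^{-d}.$$
The last step uses $T\ln T\le2\lambda\le\lambda^2/24$. Taking expectations, we may fix $P$ with
$$\operatorname{vol}P\le\kappa_d\tau^{-d}+(2/T)^d\le2\kappa_d\tau^{-d}.$$

Next we stretch $P$ so that it contains the ring. Let $A=\operatorname{diag}(a,a,b,\dots,b)$, where $b^2=1+2/d$ and $a^2=b^2+4(d+1)$. Then $\det A\le e(4d+6)\le17d$.

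Let $u$ be a unit vector whose first two coordinates have norm $t$. The support function of $S$ at $u$ is $1+2t$, and Cauchy–Schwarz gives
$$(1+2t)^2\le(1+1/d)(1+4dt^2)<|Au|^2 .$$
Hence $S$ lies in the interior of the ellipsoid $E=AB(0,1)$, and $E\subset AP$.

Now suppose that a set $\mathcal X$ of size $n$ satisfies
$$n\kappa_d\delta^d<\frac{(1-6\delta)^d}{272d}\min\{1,m\tau^d\}.$$
Choose $y$ uniformly in $[3\delta,1-3\delta]^d$. The expected number of samples in $y+\delta E$ is less than $1/16$. The expected number in $y+\delta AP$ is less than $m/8$. By Markov's inequality, for some $y$ the first set contains no sample and the second contains at most $m/4$.

Take the ring query at this $y$. Add as obstacles the closed outer half-spaces of the facets of $y+\delta AP$, and each sample in $y+\delta AP$. There are at most $1+m/2+m/4\le m$ obstacles, and all of them miss $y+\delta S$. No sample is free, so $\mathcal X$ is not complete. The lemma follows because
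$$m\tau^d\ge e^\mu\tau^d=(e^{2\mu/d}-1)^{d/2}. \qquad ∎$$

#### 3) Combining the bounds

If $d=2$ or $\ln(m/d)<48$, then $L\le49$. In this case Theorem 1 follows from Lemma 1 and monotonicity in $m$.

Otherwise $k=d$, $f=1$ and $2\mu\ge L$. Hence $\min\{1,e^{2\mu/d}-1\}\ge L/d$. Theorem 1 then follows from Lemma 2 and $\kappa_d\le(2\pi e/d)^{d/2}$. ∎

### B. Proof of Theorem 2

#### 1) Reduction to cells

A *cell* is a set of the form
$$\{x\in[0,1]^d:\ \langle u_i,x-p\rangle\le\delta\ \text{ for } i=1,\dots,m\},$$
where the $u_i$ are unit vectors and the *center* $p$ lies in $Q$.

**Lemma 3.** *If $\mathcal X$ meets every cell, it is $(\delta,\infty)$-complete for $m$ obstacles. If it meets every cell within distance $D$ of its center, then any radius $r>2D$ suffices.*

*Proof.* Let $\gamma:[0,1]\to Q$ be a $\delta$-clear solution, and let $\delta'>\delta$ be its distance from the obstacles. Let $u_i(t)$ be the unit vector from $\gamma(t)$ toward its nearest point in $O_i$. Put
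$$h_i(t,x)=\langle u_i(t),x-\gamma(t)\rangle .$$
By convexity, $h_i(t,\cdot)\ge\delta'$ on $O_i$. So the convex set
$$P_t=\{x\in[0,1]^d:\ h_i(t,x)<\delta'\text{ for all }i\}$$
lies in $\mathcal F$, and it contains $\gamma(t)$.

Projection onto a closed convex set is continuous, so each $h_i$ is uniformly continuous on $[0,1]\times[0,1]^d$. Choose $0=t_0<\dots<t_J=1$ such that
$$|h_i(t_{j+1},x)-h_i(t_j,x)|<\delta'-\delta$$
for all $i$, $j$ and $x\in[0,1]^d$.

For $j<J$, pick a sample $z_j$ in the cell with center $\gamma(t_j)$ and normals $u_i(t_j)$. Then $z_j\in P_{t_j}\cap P_{t_{j+1}}$. Any two consecutive points of $s,z_0,\dots,z_{J-1},g$ thus lie in a common convex subset of $\mathcal F$.

For the second claim, choose the partition so that also $|\gamma(t_{j+1})-\gamma(t_j)|\le r-2D$. ∎

#### 2) Sampling the faces

For a list $U=(u_1,\dots,u_m)$ of vectors of norm at most $1$ in $\mathbb R^k$, and for $1\le R\le\infty$, define
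$$K(U,R)=\{x\in[-1,1]^k:\ |x|\le R,\ |\langle u_i,x\rangle|\le1\text{ for all }i\}.$$
Let $v_k(m,R)=\inf_U\operatorname{vol}K(U,R)$. Lemma 4 in Section VIII bounds this volume from below. Lemma 5 gives a sparse periodic set that meets every translate of every $hK(U,R)$, for a given scale $h$.

Consider a cell with center $p$ and normals $u_i$. We claim that some $k$-dimensional face of $Q$ contains a point $y$ with $\langle u_i,y-p\rangle\le0$ for all $i$.

If $k=d$, take $y=p$. Otherwise, minimize $t$ over $(y,t)\in Q\times\mathbb R$ subject to $\langle u_i,y-p\rangle\le t$ for all $i$. The feasible polyhedron contains no line and $t$ is bounded below, so the minimum is attained at a vertex. The minimum is at most $0$, since $(p,0)$ is feasible. At a vertex, $d+1$ independent constraints are tight. At least $d+1-m=d-k$ of them come from facets of $Q$, which proves the claim.

If $k=0$, the $2^d$ vertices of $Q$ therefore meet every cell.

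If $k\ge1$, take the set $\Lambda$ of Lemma 5 with $h=\delta$ and $R=\infty$. For each $k$-dimensional face of $Q$, keep its fixed coordinates and let its free coordinates range over $\Lambda\cap[0,1]^k$. Let $\mathcal X$ be the union of these $f$ sets.

Apply Lemma 5 at the point $y$ of the claim, with the $u_i$ projected onto the free coordinates of its face. This gives a point $z$ with $\|z-y\|_\infty\le\delta$ and $\langle u_i,z-y\rangle\le\delta$ for all $i$. Hence $z$ lies in the cube, belongs to $\mathcal X$, and lies in the cell. By Lemma 3,
$$N(d,\delta,m)\le f\cdot\frac{Cmk\ln(2k)}{v_k(m,\infty)\,\delta^k}.\tag{3}$$

Every cell also contains $B(p,\delta)$, and $K(U,1)$ is the unit ball for every $U$. Lemma 5 in dimension $d$, with one vector and $R=1$, therefore gives the Rogers-type bound
$$N(d,\delta,m)\le\frac{Cd\ln(2d)}{\kappa_d\delta^d}.\tag{4}$$

If $m>de^d$, then $L=k=d$, and (4) proves the theorem. If $2\le m\le de^d$, then $m\le C^k$ and $\ln(2(m+k)/k)\le CL$. Lemma 4(a) gives $v_k(m,\infty)\ge\frac12(c/\sqrt L)^k$, and (3) proves the theorem. ∎

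### C. Proof of Theorem 3

Let $\lambda=\ln(m/d)$ and $\varphi(x)=\min\{1,e^x-1\}$. Write $Z=(N\kappa_d\delta^d)^{2/d}$. We must show that $Z\sim\varphi(2\lambda/d)$.

On $(0,\ln2)$ we have $x\varphi'(x)/\varphi(x)\le2$, and $\varphi$ is constant afterward. Hence $x\sim x'$ implies $\varphi(x)\sim\varphi(x')$. Since $\mu\sim\lambda$, Lemma 2 gives the lower bound.

For the upper bound, put $M=m+d$ and distinguish two cases.

If $\lambda\ge\sqrt d$, then (3) and Lemma 4(b) give
$$N\kappa_d\delta^d\le Cmd\ln(2d)\big(1-(2M)^{-2/d}\big)^{d/2}\le Cd\ln(2d)\big((2M)^{2/d}-1\big)^{d/2}.$$
Together with (4), this yields $Z\le(1+o(1))\,\varphi(2\ln(2M)/d)$. In this case $\ln(2M)\sim\lambda$, as required.

If $\lambda<\sqrt d$, then $(Cmd\ln(2d))^{2/d}\to1$. Now (3) and Lemma 4(c) give
$$Z\le(1+o(1))\,\frac{2\pi e}{d}\cdot\frac{\lambda}{\pi e}=(1+o(1))\,\frac{2\lambda}d\sim\varphi(2\lambda/d).\qquad∎$$

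### D. Proof of Theorem 4

#### 1) Necessary sample size

Convex sets are $\rho$-flat, so Theorem 1 gives the term $\sqrt L$.

For the other two terms, take the ring query at any $y\in[3\delta,1-3\delta]^d$. A roadmap solution must visit a sample $z$, and its length is then at least $|z-s|+|z-g|\ge2|z-y|$. If $\epsilon<\infty$, some sample therefore satisfies
$$|z-y|\le\pi(1+\epsilon)\delta\le2\pi\epsilon\delta .$$

If $\rho<\infty$, add as obstacles the complements of the two open balls of radius $\rho+4\delta$ centered at $y\pm\rho e_1$. They are $\rho$-flat and miss $B(y,3\delta)$. There are now $3\le m$ obstacles. By the parallelogram law, a free sample satisfies
$$|z-y|^2<(\rho+4\delta)^2-\rho^2\le24\rho\delta .$$

So the balls of radius $\min\{2\pi\epsilon\delta,\sqrt{24\rho\delta}\}$ about the samples cover $[3\delta,1-3\delta]^d$. Comparing volumes gives the terms $\sqrt d/\epsilon$ and $\sqrt{d\delta/\rho}$.

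#### 2) The sample set

Put $R=\sqrt d/W$. Then $1\le R\le\epsilon$ and $R^2\le\rho/\delta$. Let $\mathcal X=\Lambda\cap[0,1]^d$, where $\Lambda$ is given by Lemma 5 for $2m$ vectors in $\mathbb R^d$, this $R$, and $h=\delta/8$.

If $m\le de^d$, Lemma 4(a) applies with $\sigma=c/W$, so $|\mathcal X|\le(CW/\delta)^d$. If $m>de^d$, then $W=\sqrt d$ and $R=1$. The vectors then have no effect on $K(U,R)$, and we use the set for one vector, which obeys the same bound.

#### 3) Collision-free edges

If $|s-g|\le\delta$, the direct edge is free and optimal. Otherwise, take a $\delta$-clear solution of finite length $\ell>\delta$. Divide it into $J=\lceil\ell/\delta\rceil\le2\ell/\delta$ arcs of equal length. Call their endpoints $p_0,\dots,p_J$ and their midpoints $q_1,\dots,q_J$.

For each $j$ and each obstacle, choose a closed ball of radius $\rho$ that contains $B(p_j,\delta)$ and misses the obstacle. When $\rho=\infty$, choose a closed half-space instead. Let $P_j$ be the intersection of these $m$ sets with the cube. It is convex, lies in $\mathcal F$, and contains $B(p_j,\delta)$.

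Each of the $2m$ balls defining $P_{j-1}\cap P_j$ contains $B(q_j,\delta/2)$. Its center is therefore $q_j-tu$, with $|u|=1$ and $0\le t\le\rho-\delta/2$. Let $U$ list these vectors $u$. For $x\in\frac\delta8K(U,R)$,
$$|x+tu|^2\le\frac{\rho\delta}2+t\Big(\frac\delta2+t\Big)\le\frac{\rho\delta}2+\Big(\rho-\frac\delta2\Big)\rho=\rho^2 .$$
Also, $q_j+x$ lies in the cube. Thus
$$q_j+\tfrac\delta8K(U,R)\subset P_{j-1}\cap P_j .$$
For half-spaces this inclusion is immediate, with $U$ the list of outer normals.

We obtain samples $z_j\in P_{j-1}\cap P_j$ with $|z_j-q_j|\le\delta R/8$. The path $s,z_1,\dots,z_J,g$ is then collision-free.

#### 4) Radius and stretch

Each edge of this path has length at most $\delta+\delta R/4\le2\delta R=r$. The polygon $s,q_1,\dots,q_J,g$ has length at most $\ell$. So the roadmap path has length at most
$$\ell+J\delta R/4\le(1+\epsilon/2)\,\ell .$$
Taking $\ell$ close enough to $\mathrm{OPT}_\delta$ completes the proof. ∎

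### E. Proof of Corollary 1

Repeat the construction of the $P_j$ above, with $\rho=\infty$ and $J=\lceil d\ell/\delta\rceil$. Put $h=\delta(1-\frac1{2d})$, so that $h^d\ge\delta^d/2$.

The set $P_{j-1}\cap P_j$ contains $B(q_j,h)$. Hence it contains $q_j+hK(U,\infty)$, where $U$ lists its $2m$ normals. By Lemma 4(b) and $2m+d\le3m$, its volume is at least
$$\tfrac14\kappa_d\delta^d\big(1-(6m)^{-2/d}\big)^{-d/2}.$$
The roadmap succeeds if each of these $J$ sets receives a sample. A union bound finishes the proof. ∎

### F. Proof of Theorem 5

(a) Consider a cell with center $p$. Since $w<2\delta$, the point $p$ lies in the convex hull of the grid. Round each coordinate independently to one of its two neighboring grid values, so that the resulting grid point $z$ has mean $p$.

For a unit vector $u$, the terms of $\langle u,z-p\rangle$ are independent, have mean zero, and range over intervals whose squared lengths sum to at most $w^2$. Hoeffding's inequality gives
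$$\Pr\big(\langle u,z-p\rangle>\delta\big)\le e^{-2\delta^2/w^2}<1/m .$$
So some outcome $z$ lies in the cell. Since $|z-p|\le w\sqrt d$, Lemma 3 applies.

(b) Put $\beta=1+\eta/2$, $T=\sqrt{2\ln m}/\beta$ and $j=\lceil(1+2/\eta)T^2\rceil$. For large $m$ we have $T^2\ge2$ and $j\le d-2$. We also have $\delta<Tw/2$ and $1-T^2/j\ge1/\beta$.

At most $(T+1)^j$ vectors in $[-T,T]^j$ have odd integer coordinates, and each has norm at least $\sqrt j$. Apply (2) with $\tau=T/\sqrt j$, and use $1-x\ge e^{-x/(1-x)}$. A half-space $\{\langle u,\xi\rangle\ge T\}$ with a uniform unit normal then contains a given such vector with probability at least
$$\frac{e^{-\beta T^2/2}}{6T}=\frac{m^{-1/\beta}}{6T}.$$
For large $m$,
$$\lfloor m/2\rfloor\,\frac{m^{-1/\beta}}{6T}>j\ln(T+1).$$
By a union bound, some $\lfloor m/2\rfloor$ of these half-spaces cover all those vectors. Together with the $2j$ half-spaces $\{\pm\xi_i\ge T\}$, they cover $(2\mathbb Z+1)^j$.

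Choose $y\in w\mathbb Z^d$ with all coordinates in $[\frac14,\frac34]$. In the coordinates $\xi=2(x-y)/w$, every grid point has odd integer entries. Take the ring query at $y$, and add the above half-spaces as obstacles in the last $j$ coordinates.

The projection of $\delta S$ onto those coordinates is a ball of radius $\delta<Tw/2$. So all obstacles miss $y+\delta S$. For large $m$ there are at most $m/2+2j+1\le m$ obstacles, and no grid point is free. ∎

## VIII. Appendix for Auxiliary Results

In this section $k,m\ge1$ are arbitrary integers, and $M=m+k$. The set $K(U,R)$ is the intersection of $B(0,R)$ with $M$ symmetric slabs, each containing the unit ball.

### A. Volume of an intersection of slabs

**Lemma 4.**

*(a) If $0<\sigma\le(2\ln(2M/k))^{-1/2}$ and $R\ge\sigma\sqrt{2k}$, then $v_k(m,R)\ge\sigma^k/2$.*

*(b) $v_k(m,\infty)\ge\frac12\kappa_k\big(1-(2M)^{-2/k}\big)^{-k/2}$.*

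*(c) As $M/k\to\infty$, $v_k(m,\infty)^{2/k}\ge(1-o(1))\,\pi e/\ln(M/k)$.*

*Proof.* Let $\Gamma$ be the centered Gaussian measure on $\mathbb R^k$ with covariance $\sigma^2I$, and let $\phi$ be its density. The Šidák–Khatri inequality [18] states that $\Gamma(A\cap H)\ge\Gamma(A)\Gamma(H)$ whenever $A$ is a closed convex set, $H$ is a slab, and both are symmetric about the origin.

Suppose that $0<\theta\le\frac12$ and $\sigma^{-2}\ge2\ln(M/(\theta k))$. Each slab then has measure at least
$$1-e^{-1/(2\sigma^2)}\ge1-\theta k/M\ge4^{-\theta k/M}.$$
Applying the inequality $M$ times gives
$$\Gamma(K(U,R))\ge4^{-\theta k}\,\Gamma(B(0,R)).\tag{5}$$

For (a), take $\theta=\frac12$. Markov's inequality gives $\Gamma(B(0,R))\ge\frac12$. Since $\phi\le(2\pi\sigma^2)^{-k/2}$, the volume is at least $\frac12(\sqrt{2\pi}\,\sigma/2)^k\ge\sigma^k/2$.

For (b), put $R=(1-(2M)^{-2/k})^{-1/2}$. Let $u$ be a unit vector. The cap $\{x\in B(0,R):\langle u,x\rangle>1\}$ lies in a half-ball of radius $\sqrt{R^2-1}$ centered at $u$. Each slab thus removes at most a fraction $(1-R^{-2})^{k/2}=1/(2M)$ of $B(0,R)$. At least half of the ball remains.

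For (c), put $q=\ln(M/k)$, $\theta=q^{-2}$ and $\sigma^{-2}=2(q+2\ln q)$. Let $K=K(U,\infty)$ and $q'=q/(q-1)$. Hölder's inequality gives
$$\Gamma(K)^q\le\operatorname{vol}(K)\,\|\phi\|_{q'}^q=\operatorname{vol}(K)\,(2\pi\sigma^2)^{-k/2}(q')^{-k(q-1)/2}.$$
Combining this with (5),
$$\operatorname{vol}(K)^{2/k}\ge4^{-2/q}\cdot2\pi\sigma^2\,(q')^{q-1}=(1-o(1))\,\pi e/q .\qquad∎$$

### B. Periodic templates

**Lemma 5.** *For every $h>0$ and $1\le R\le\infty$, there is a periodic set $\Lambda\subset\mathbb R^k$ that meets $y+hK(U,R)$ for all $y\in\mathbb R^k$ and all lists $U$ of $m$ vectors of norm at most $1$, and that satisfies*
$$|\Lambda\cap[0,1]^k|\le\frac{Cmk\ln(2k)}{v_k(m,R)\,h^k}.$$

*Proof.* First let $h=1$. Write $v=v_k(m,R)$, so that $0<v\le2^k$, and put $\alpha=1/(2k)$.

Choose an $(\alpha/2)$-net of $[0,2]^k$, and an $\alpha/(2\sqrt k)$-net of the unit ball contained in that ball. Each can be taken to have at most $(3k)^{2k}$ points. There are then at most $H=(3k)^{2k(m+1)}$ pairs $(y',U')$ with $y'$ in the first net and all entries of $U'$ in the second.

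Each set $y'+(1-\alpha)K(U',R)$ embeds in the torus $\mathbb R^k/2\mathbb Z^k$ and has volume at least $v/2$. Draw $t=\lceil2^{k+1}\ln(2H)/v\rceil$ independent uniform points of the torus. They miss one of these sets with probability at most $He^{-tv/2^{k+1}}\le\frac12$. Fix an outcome that meets all of them, and let $\Lambda$ be its periodic extension.

Now take any $y$ and $U$. By periodicity we may assume that $y\in[0,2]^k$. Let $y'$ and $U'$ be their approximations in the nets. Choose $z=y'+x\in\Lambda$ with $x\in(1-\alpha)K(U',R)$. Then
$$\|z-y\|_\infty\le1,\qquad |z-y|\le(1-\alpha)R+\alpha/2\le R .$$
Since $|x|\le\sqrt k$, we also have
$$|\langle u_i,z-y\rangle|\le|\langle u_i',x\rangle|+|u_i-u_i'|\,|x|+|y-y'|\le(1-\alpha)+\frac\alpha2+\frac\alpha2=1 .$$
Thus $z\in y+K(U,R)$.

Finally, scale $\Lambda$ by $h$ and translate it by a uniformly random vector modulo its period. Every translate has the required hitting property. The expected number of points in $[0,1]^k$ is $t/(2h)^k$, so some translate satisfies the stated bound. ∎
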